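# EFFICIENCY WITHOUT THE CONVOLUTION THEOREM: A TWO-POINT PROOF FOR TRANSPORT-CALIBRATED CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a treatment effect is carried from a labeled source population to an unlabeled target, outcome noise enters the best achievable variance through the squared density ratio. Anonymous (2026) proves this bound using tangent spaces, a canonical gradient, and the convolution theorem. We give a direct proof for all regular estimators. The source and target laws are tilted linearly by their clipped residuals. The estimand and the second moment of the likelihood ratio are then computed exactly, and one application of Cauchy–Schwarz yields the sharp constant. The argument needs no likelihood expansion, and it avoids the prior and the integration by parts of the elementary van Trees approach. It also shows that no regular estimator exists when the residuals are integrable but the bound is infinite. We prove both attainment claims and reprove the accompanying calibration theorems, with weaker moment conditions and a smaller regret constant.

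## 1 INTRODUCTION

A trial often measures outcomes in one population to inform a decision about another. Covariates from the second population may be plentiful, and a predictor can turn them into estimated effects. Precision is still limited by how well the trial covers that population.

Anonymous (2026), called *the source* below, studies this problem through transport-calibrated causal prediction-powered inference (TC-CPI). We prefix its theorem numbers with S. Its argument starts from a family of unbiased estimators, selects the best member, and culminates in Theorem S4.6: no regular estimator beats an explicit variance bound, and the oracle member attains it. The source does not label one result as its main theorem. We take this to be Theorem S4.6, and we also prove the calibration results behind the source's title, Theorems S3.1 and S4.1–S4.3.

The bound is a sum of two second moments, but its proof draws on the asymptotic theory of statistical experiments. This raises a question:

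*Can the bound be proved by computing second moments alone?*

It can. A regular estimator must follow the estimand when the data law is slightly perturbed. Cauchy–Schwarz limits how far any bounded function of the estimator can move. Comparing these two facts gives the theorem.

**Contributions.**

1. **A two-point proof of the efficiency bound.** We prove Theorem S4.6 in full. The lower bound uses only conditioning, Cauchy–Schwarz, and elementary limits (Section 4.2 and Appendix A.2).
2. **One inequality for calibration regret.** A single deterministic inequality gives both regret statements of the source. The finite-sample bound improves by more than a factor of two, and the asymptotic result needs only second moments (Section 4.1).

Section 2 fixes the model and credits earlier work. Section 3 recalls the estimator, Section 4 states the results, and Section 5 compares the proofs. Appendix A contains all proofs and uses no result of the source.

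## 2 Model, Assumptions, and Earlier Work

**Data and estimand.** The source observations $W_i=(X_i,T_i,Y_i)$, $i\le n$, are iid from $P$, with binary treatment $T$. The target covariates $\widetilde X_j$, $j\le m$, are iid from $Q$ and independent of them. We write $Pg$ and $Qh$ for expectations, and $\mathbb P_ng$ and $\mathbb Q_mh$ for sample means. Put
$$e(x)=P(T=1\mid X=x),\qquad \mu_t(x)=\mathbb E_P\{Y(t)\mid X=x\},\qquad \sigma_t^2(x)=\mathrm{Var}_P\{Y(t)\mid X=x\}.$$
The effect $\tau=\mu_1-\mu_0$ is $Q$-integrable, and the estimand is $\theta=Q\tau$. All asymptotic statements take $m/n\to\lambda\in(0,\infty)$. The following assumptions are those of the source and hold throughout.

**Assumption 2.1** (Identification). *Under $P$, $Y=Y(T)$, and $T$ is independent of $(Y(0),Y(1))$ given $X$.*

**Assumption 2.2** (Overlap). *The propensity $e$ is bounded away from zero and one.*

**Assumption 2.3** (Transport). *The ratio $r=dQ/dP_X$ exists, and the target shares the conditional means $\mu_0,\mu_1$.*

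**Regular estimators.** The model is nonparametric with $e$ known. An estimator $\widetilde\theta_n$ is *regular* if there is a real random variable $\zeta$ such that
$$\sqrt n\,(\widetilde\theta_n-\theta_{s/\sqrt n})\rightsquigarrow\zeta\quad\text{under }P_{s/\sqrt n}^{\,n}\otimes Q_{s/\sqrt n}^{\,m}\tag{1}$$
for every $s\in\mathbb R$ and every submodel $(P_\varepsilon,Q_\varepsilon)$ through $(P,Q)$ that is differentiable in quadratic mean. Here $\theta_\varepsilon$ is the estimand along the submodel. The *asymptotic variance* is $\mathrm{Var}\,\zeta$, taken to be infinite if $\zeta\notin L_2$. We do not assume that the estimator is unbiased, asymptotically linear, or asymptotically normal.

**Relation to earlier work.** The form of the bound predates the source. Hahn (1998) treats a single population. Kato et al. (2020) obtain the covariate-shift bound for policy values, with cross-fitted attainment, under boundedness conditions.

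The usual link from such a formula to all regular estimators is the convolution theorem (Hájek, 1970; van der Vaart, 1998, Theorem 25.20). The simplest replacement we know is due to Gill & Levit (1995), who bound the variance of a regular limit law through the van Trees inequality. Their idea of truncating and then passing to the limit law is used here. Gassiat & Stoltz (2024) and Takatsu & Kuchibhotla (2024) develop related approaches to local minimax bounds.

Our Cauchy–Schwarz step is the device of Hammersley (1950) and Chapman & Robbins (1951). Espinasse & Rochet (2012) use this type of bound for unbiased estimators in general models, and Low (2010) uses chi-square bounds for minimax risk. Li & Simchi-Levi (2026) combine exponential tilts with Cauchy–Schwarz for sequential experiments. We also recall a related asymptotic Cramér–Rao bound with truncated moments in Pfanzagl (2001), whose text we have not re-examined. Bounded linear tilts are standard (van der Vaart, 1998, Chapter 25).

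We claim none of these ingredients. Our contribution is their combination in the two-sample problem, with a tilt for which one number controls both the movement of the estimand and the size of the likelihood ratio.

## 3 The transport-calibrated estimator

Fix a predictor $f=(f_0,f_1)$ and put $\tau_f=f_1-f_0$. An independently trained predictor is handled by conditioning on its training data. Define
$$Z_f=r(X)\left\{\frac{T}{e(X)}-\frac{1-T}{1-e(X)}\right\}\{Y-f_T(X)\},$$
and abbreviate $U=Z_f$, $R=r(X)\tau_f(X)$, and $S=\tau_f(\widetilde X)$. The source's estimator is
$$\widehat\theta_\omega=\mathbb P_n(U+\omega R)+(1-\omega)\mathbb Q_mS.\tag{2}$$
When second moments exist, set $A=\mathrm{Var}_PU$, $C=\mathrm{Cov}_P(U,R)$, $B_P=\mathrm{Var}_PR$, and $B_Q=\mathrm{Var}_QS$. Also let $\rho=n/m$ and $d=B_P+\rho B_Q$.

**Theorem 3.1** (Mean and variance; S3.1 and S4.1). *If $U,R,S$ are integrable, then $\mathbb E\widehat\theta_\omega=\theta$ for every $\omega\in\mathbb R$. If they are square integrable, then $V(\omega)=\mathrm{Var}\,\widehat\theta_\omega$ satisfies*
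$$nV(\omega)=A+2\omega C+\omega^2B_P+\rho(1-\omega)^2B_Q.\tag{3}$$
*For $d>0$, its minimizer on $[0,1]$ is the projection*
$$\omega^\star=\Pi_{[0,1]}\{(\rho B_Q-C)/d\},\tag{4}$$
*and $V(\omega^\star)\le\min\{V(0),V(1)\}$.*

This is the classical control-variate calculation. It is already elementary in the source, and we include it for completeness.

**Running example.** We borrow the source's two strata: $P_X=(0.8,0.2)$, $Q=(0.2,0.8)$, $e=1/2$, and $\tau=(1,3)$, with Rademacher outcome noise. Thus $r=(0.25,4)$ and $\theta=2.6$. We take $m=10n$.

## 4 Theory: Calibration and the Efficiency Floor

Theorem 4.1 compares a learned weight with the best member of the family (2). Theorem 4.2 compares the oracle member with every regular estimator. Their proofs are independent.

### 4.1 LEARNING THE WEIGHT

Let $\widehat\omega$ be (4) with $(C,B_P,B_Q)$ estimated from calibration data $\mathcal C$ independent of the inference samples. If the estimated denominator vanishes, use a fixed endpoint.

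**Theorem 4.1** (Calibration; S4.2 and S4.3). *Let $U,R,S$ be square integrable. Then $\mathbb E(\widehat\theta_{\widehat\omega}\mid\mathcal C)=\theta$, and the following hold.*

*(a) Let $v_\lambda,d_\lambda,\omega_\lambda$ denote $nV,d,\omega^\star$ at $\rho=1/\lambda$. Suppose the calibration estimates are consistent, $d_\lambda>0$, and $v_\lambda(\omega_\lambda)>0$. Then*
$$\widehat\omega\to_p\omega_\lambda,\qquad n\{V(\widehat\omega)-V(\omega^\star)\}\to_p0,\qquad (\widehat\theta_{\widehat\omega}-\theta)/\widehat V^{1/2}\rightsquigarrow N(0,1).$$
*Here $\widehat V$ is $V(\widehat\omega)$ computed with sample moments, or any other consistent moment estimates.*

*(b) Suppose $U,R,S$ lie in intervals of lengths $H_U,H_R,H_S$. Use the unbiased sample covariance and variances from independent source and target calibration samples of sizes $n_c,m_c\ge2$. Assume $m/n\ge\underline\lambda>0$ and $d\ge\underline d>0$, and put*
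$$N_c=\min\{\lfloor n_c/2\rfloor,\lfloor m_c/2\rfloor\},\qquad K_{\rm cal}=H_UH_R+H_R^2/2+H_S^2/\underline\lambda.$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$V(\widehat\omega)\le V(\omega^\star)+\frac{K_{\rm cal}^2\log(4/\delta)}{\underline d\,nN_c}.\tag{5}$$

Part (a) drops the source's $2+\eta$ moment condition. Its normal limit follows from the usual Slutsky argument for an estimated control-variate coefficient (Glynn & Szechtman, 2002; Angelopoulos et al., 2023). Part (b) replaces the source's factor $2\log(6/\delta)$ by $\log(4/\delta)$.

### 4.2 THE FLOOR FOR ALL REGULAR ESTIMATORS

Define the residuals $\phi_P=Z_\mu$ and $\phi_Q=\tau-\theta$. Since $T(1-T)=0$, conditioning on $X$ gives
$$V_{\rm eff}:=P\phi_P^2+\lambda^{-1}Q\phi_Q^2=\mathbb E_P\left[r^2\left\{\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\right\}\right]+\lambda^{-1}\mathrm{Var}_Q\tau.\tag{6}$$

For the feasible estimator, split the two samples into a fixed number $K$ of deterministic folds $I_k$ and $J_k$. Their sizes $n_k$ and $m_k$ are within one of $n/K$ and $m/K$. Let $\widehat\psi_{P,k}$ and $\widehat\psi_{Q,k}$ be the summands $U+\omega R$ and $(1-\omega)S$, with $(f,e,r,\omega)$ fitted without fold $k$ of either sample. The cross-fitted estimator and its population drifts are
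$$\widehat\theta_{\rm cf}=\sum_{k=1}^K\Big\{\frac1n\sum_{i\in I_k}\widehat\psi_{P,k}(W_i)+\frac1m\sum_{j\in J_k}\widehat\psi_{Q,k}(\widetilde X_j)\Big\},\qquad \mathfrak D_k=P\widehat\psi_{P,k}+Q\widehat\psi_{Q,k}-\theta.$$

**Theorem 4.2** (Efficiency bound; S4.6). *Suppose $V_{\rm eff}<\infty$.*

*(a) Every regular estimator has asymptotic variance at least $V_{\rm eff}$.*

*(b) For $f=\mu$ and $\omega=0$, $\sqrt n(\widehat\theta_0-\theta)\rightsquigarrow N(0,V_{\rm eff})$ and $n\mathrm{Var}\,\widehat\theta_0\to V_{\rm eff}$.*

*(c) The estimator $\widehat\theta_{\rm cf}$ has the same limit law if, for every $k$,*
$$\|\widehat\psi_{P,k}-\phi_P\|_{P,2}+\|\widehat\psi_{Q,k}-\tau\|_{Q,2}=o_p(1),\qquad \mathfrak D_k=o_p(n^{-1/2}).$$

The running example shows how the proof works. Multiply $P$ by $1+\varepsilon\phi_P$ and $Q$ by $1+\varepsilon\phi_Q/10$. The stratum effects become $(1+\varepsilon,\,3+16\varepsilon)$, and the target shares become $(0.2-0.032\varepsilon,\,0.8+0.032\varepsilon)$. Hence
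$$\theta_\varepsilon=2.6+13.064\,\varepsilon+0.48\,\varepsilon^2.$$
The likelihood ratio has second moment $(1+13\varepsilon^2)^n(1+0.0064\varepsilon^2)^{10n}$, which tends to $\exp(13.064s^2)$ at $\varepsilon=s/\sqrt n$. The number $13.064$ that appears in both calculations is $V_{\rm eff}$.

The same proof covers an infinite bound.

**Corollary 4.1** (Infinite floor). *If $P|\phi_P|<\infty$ and $V_{\rm eff}=\infty$, no regular estimator exists.*

This is an instance of the known principle that zero information precludes regular root-$n$ estimation (Chamberlain, 1986). It applies, for example, when $Pr^2=\infty$ and the $\sigma_t$ are bounded above and away from zero.

## 5 Discussion

The three routes to Theorem 4.2(a) need different inputs.

| Route | Model calculation | General result behind it |
|---|---|---|
| Convolution (the source) | Tangent space, pathwise derivative, canonical gradient | Local asymptotic normality and the convolution theorem |
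| van Trees (Gill & Levit) | Information and derivative of the estimand on a neighborhood, averaged over a smooth prior | Integration by parts in the parameter, then Cauchy–Schwarz |
| Appendix A.2 | Two exact identities, (10) and (11) | Cauchy–Schwarz |

The older routes yield more: a convolution representation in the first case and local minimax bounds in the second. Theorem S4.6 asserts neither, and we prove neither. For a regular estimator the error has the same limit law at every local alternative, so averaging over alternatives with a prior is unnecessary.

We do not revisit the source's concentration intervals, general learned-nuisance intervals, sensitivity analysis, or design results.

## A Proofs

### A.1 THE RESIDUAL IDENTITY

Let $P'$ be a source law with the same distribution of $(X,T)$ as $P$. Write $\mu_t'(X)=\mathbb E_{P'}(Y\mid X,T=t)$ and $\tau'=\mu_1'-\mu_0'$. Given $X$, the probability of each arm cancels its inverse weight in $Z_f$. Therefore, whenever $Z_f$ is $P'$-integrable,
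$$\mathbb E_{P'}(Z_f\mid X)=r\{(\mu_1'-f_1)-(\mu_0'-f_0)\}=r(\tau'-\tau_f).\tag{7}$$
For $P'=P$, Assumption 2.1 gives $\mu_t'=\mu_t$. In particular, $\mathbb E_P(\phi_P\mid X,T)=0$.

*Proof of Theorem 3.1.* By (7) and the definition of $r$, we have $PU=\theta-Q\tau_f$ and $PR=QS=Q\tau_f$. So (2) has mean $\theta$. Independence gives $nV(\omega)=\mathrm{Var}_P(U+\omega R)+\rho(1-\omega)^2B_Q$, which is (3). Up to an additive constant, this equals $d\{\omega-(\rho B_Q-C)/d\}^2$. Thus (4) minimizes it on $[0,1]$, an interval that contains both endpoints. □

### A.2 THE LOWER BOUND

*Proof of Theorem 4.2(a).* We use only that $\phi_P$ and $\phi_Q$ are integrable. Write $[z]_M=\max\{-M,\min(z,M)\}$.

**Step 1: clip the residuals.** Fix $M>0$ and define the bounded functions
$$g=[\phi_P]_M-\mathbb E_P([\phi_P]_M\mid X,T),\qquad h=\lambda^{-1}\{[\phi_Q]_M-Q[\phi_Q]_M\}.$$
Because $\mathbb E_P(\phi_P\mid X,T)=0$ and $Q\phi_Q=0$,
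$$c:=P(\phi_Pg)+Q(\phi_Qh)=P(\phi_P[\phi_P]_M)+\lambda^{-1}Q(\phi_Q[\phi_Q]_M).\tag{8}$$
This number is finite, and it increases to $V_{\rm eff}$ as $M\to\infty$ by monotone convergence. Centering cannot increase a second moment, and $[z]_M^2\le z[z]_M$. Hence
$$Pg^2+\lambda Qh^2\le c.\tag{9}$$

**Step 2: tilt the two laws.** For small $|\varepsilon|$, let
$$dP_\varepsilon=(1+\varepsilon g)\,dP,\qquad dQ_\varepsilon=(1+\varepsilon h)\,dQ.$$
These are probability laws, and $Q_\varepsilon\ll P_X$. Since $\mathbb E_P(g\mid X,T)=0$, the law of $(X,T)$ is unchanged, and so is $e$. The pair belongs to the model: in both populations, draw each $Y(t)$ from $P_\varepsilon(Y\in\cdot\mid X,T=t)$, independently of treatment given $X$. The path is differentiable in quadratic mean because $\sqrt{1+\varepsilon g}=1+\varepsilon g/2+O(\varepsilon^2)$ uniformly, and likewise for $h$.

Identity (7), with $P'=P_\varepsilon$ and $f=\mu$, gives $r(\tau_\varepsilon-\tau)=\varepsilon\,\mathbb E_P(\phi_Pg\mid X)$. Consequently,
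$$\begin{aligned}\theta_\varepsilon-\theta&=Q_\varepsilon(\tau_\varepsilon-\tau)+Q_\varepsilon\phi_Q\\&=\varepsilon P\{(1+\varepsilon h)\phi_Pg\}+\varepsilon Q(\phi_Qh)=\varepsilon c+\varepsilon^2P(h\phi_Pg).\end{aligned}\tag{10}$$
The likelihood ratio of the full sample is $\Lambda_n=\prod_i\{1+\varepsilon g(W_i)\}\prod_j\{1+\varepsilon h(\widetilde X_j)\}$. Under the original law it has mean one, and independence gives
$$\mathbb E\Lambda_n^2=(1+\varepsilon^2Pg^2)^n(1+\varepsilon^2Qh^2)^m.\tag{11}$$

**Step 3: apply Cauchy–Schwarz.** Fix $s>0$, take $\varepsilon=s/\sqrt n$, and put $\zeta_n=\sqrt n(\widetilde\theta_n-\theta)$. By (1) and (10), $\zeta_n\rightsquigarrow\zeta$ under the original law, and $\zeta_n\rightsquigarrow\zeta+sc$ under the tilted law. By (9) and (11), $\lim_n\mathbb E(\Lambda_n-1)^2\le\exp(s^2c)-1$. So, for every bounded continuous $\psi$,
$$\{\mathbb E\psi(\zeta+sc)-\mathbb E\psi(\zeta)\}^2=\lim_n\big[\mathbb E\{(\Lambda_n-1)\psi(\zeta_n)\}\big]^2\le\{\exp(s^2c)-1\}\,\mathbb E\{\psi(\zeta)^2\}.\tag{12}$$

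If $\mathrm{Var}\,\zeta=\infty$, there is nothing to prove. Otherwise take $\psi(z)=[z-\mathbb E\zeta]_L$ and let $L\to\infty$. Dominated convergence gives
$$s^2c^2\le\{\exp(s^2c)-1\}\,\mathrm{Var}\,\zeta.$$
Divide by $s^2$ and let $s\to0$. Then $c^2\le c\,\mathrm{Var}\,\zeta$, so $c\le\mathrm{Var}\,\zeta$. Letting $M\to\infty$ completes the proof. □

*Proof of Corollary 4.1.* Suppose a regular estimator exists. Inequality (12) still holds, and now $c\to\infty$ as $M\to\infty$. Take $s=1/c$ and $\psi=\arctan$. The left side is a fixed positive number, since $\arctan(\zeta+1)>\arctan\zeta$. The right side tends to zero, a contradiction. □

### A.3 ATTAINMENT

*Proof of Theorem 4.2(b).* The oracle error is exactly $\mathbb P_n\phi_P+\mathbb Q_m\phi_Q$. These are independent means of centered, square-integrable iid variables. The variance formula and the ordinary central limit theorem give both claims. □

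*Proof of Theorem 4.2(c).* We use the standard cross-fitting argument (Chernozhukov et al., 2018). Put $\alpha_k=\widehat\psi_{P,k}-\phi_P$ and $\beta_k=\widehat\psi_{Q,k}-\tau$, so that $P\alpha_k+Q\beta_k=\mathfrak D_k$. The difference between $\widehat\theta_{\rm cf}$ and the oracle is $\sum_k\xi_k$, where
$$\xi_k=\frac1n\sum_{i\in I_k}\alpha_k(W_i)+\frac1m\sum_{j\in J_k}\beta_k(\widetilde X_j).$$
Condition on everything outside fold $k$. The variance of $\xi_k$ is then at most $P\alpha_k^2/n+Q\beta_k^2/m=o_p(n^{-1})$. Its mean is
$$\frac{n_k}{n}\mathfrak D_k+\Big(\frac{m_k}{m}-\frac{n_k}{n}\Big)Q\beta_k=o_p(n^{-1/2}),$$
because the coefficient in parentheses is $O(n^{-1})$. Conditional Chebyshev, followed by bounded convergence for the conditional probabilities, gives $\xi_k=o_p(n^{-1/2})$. Since $K$ is fixed, the claim follows from (b). □

### A.4 CALIBRATION

Part (b) uses the bounded-differences inequality (McDiarmid, 1989). Let $F$ be a function of independent variables, and suppose that changing the $i$th variable changes $F$ by at most $b_i$. Then, for $x>0$,
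$$\Pr(|F-\mathbb EF|>x)\le2\exp\Big(-2x^2\Big/\sum_ib_i^2\Big).$$

*Proof of Theorem 4.1.* Given $\mathcal C$, the weight is fixed, so Theorem 3.1 gives conditional unbiasedness.

**Step 1: a deterministic regret bound.** Half the derivative of (3) is
$$\ell(\omega)=C+\omega B_P-\rho(1-\omega)B_Q.$$
Let $\widehat\ell$ be its calibration estimate, and put $G=\max_{w\in\{0,1\}}|\widehat\ell(w)-\ell(w)|$. Both functions are affine, so $|\widehat\ell-\ell|\le G$ on $[0,1]$.

Write $u=\widehat\omega-\omega^\star$. When the estimated curvature $\widehat d$ is positive, $\widehat\omega$ minimizes the estimated quadratic on $[0,1]$, and hence $\widehat\ell(\widehat\omega)u\le0$. Expanding (3) at $\widehat\omega$ gives
$$n\{V(\widehat\omega)-V(\omega^\star)\}=2\ell(\widehat\omega)u-du^2\le2G|u|-du^2\le G^2/d.\tag{13}$$
With sample moments, (13) also holds when $\widehat d=0$. In that case the calibration values of $R$ and of $S$ are constant, so $\widehat\ell\equiv0$.

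**Step 2: part (a).** Consistency gives $G\to_p0$ and $\widehat d\to_pd_\lambda>0$. Continuity of (4) gives $\widehat\omega\to_p\omega_\lambda$, and (13) gives the regret limit. The variable $\mathbb P_nR-\mathbb Q_mS$ has mean zero and variance $d/n$. Therefore
$$\widehat\theta_{\widehat\omega}-\widehat\theta_{\omega_\lambda}=(\widehat\omega-\omega_\lambda)(\mathbb P_nR-\mathbb Q_mS)=o_p(n^{-1/2}).$$
At the fixed weight, the ordinary central limit theorem gives $\sqrt n(\widehat\theta_{\omega_\lambda}-\theta)\rightsquigarrow N\{0,v_\lambda(\omega_\lambda)\}$. Sample moments are consistent by the law of large numbers, so $n\widehat V\to_pv_\lambda(\omega_\lambda)>0$. Slutsky's theorem completes (a).

**Step 3: part (b).** The unbiased sample covariance of $N$ pairs is
$$\frac1{N(N-1)}\sum_{i<j}(U_i-U_j)(R_i-R_j).$$
The point $(U_j,R_j)$ cuts the $H_U\times H_R$ range rectangle into four smaller rectangles. As $(U_i,R_i)$ varies, the maximum of $(U_i-U_j)(R_i-R_j)$ is the area of one of them, and its minimum is minus the area of another. The product thus varies by at most $H_UH_R$.

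Each observation enters $N-1$ terms, so it changes the covariance by at most $H_UH_R/N$. The same argument applies to sample variances. For $w\in\{0,1\}$, the unbiased statistic $\widehat\ell(w)$ therefore has
$$\sum_ib_i^2\le\frac{(H_UH_R+H_R^2)^2}{n_c}+\frac{(H_S^2/\underline\lambda)^2}{m_c}\le\frac{(2K_{\rm cal})^2}{2N_c}.$$
Bounded differences at the two endpoints give $\Pr(G>x)\le4\exp(-N_cx^2/K_{\rm cal}^2)$. Taking $x^2=K_{\rm cal}^2\log(4/\delta)/N_c$ and applying (13) with $d\ge\underline d$ proves (5). □
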